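# A Short Cascade Proof of a Corrected Fixed-Time Consensus Theorem for Multiple AUV Systems with Input Saturation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van et al. assert that an adaptive fuzzy backstepping controller brings autonomous underwater vehicles (AUVs) with saturated inputs into formation within a time independent of the initial state. We show that this global assertion is false, even with a residual error, and give a short proof of a corrected theorem. We assume an undirected connected graph with access to the leader, bounded disturbances, and pitch angles away from the Euler singularity. The convergence results cover every solution with an absolutely continuous virtual control; existence of solutions is not addressed. First, without saturation and with a switching gain that dominates the disturbance, the errors vanish in a fixed time. Second, with saturation, the sliding variable and the adaptive weight reach explicit residual sets in a fixed time, and the tracking errors reach a residual set in a fixed time exactly when the auxiliary variable does. Finally, we verify this last condition on bounded sets of initial errors for sufficiently large actuator limits. This step needs a lower exponent above $1/2$, a dominating switching gain, bounded leader velocity and acceleration, and a standard initialization of the controller.

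**Index Terms:** Multiple AUVs, fixed-time convergence, input saturation, cascade systems.

## I. Introduction

Teams of AUVs survey the seabed and inspect offshore structures while holding a formation. Their starting positions are often poorly known, so a convergence time that does not depend on them is valuable. Their thrust is limited, and any guarantee of this kind must respect that limit.

Sliding mode control is a common tool for such teams. Yan, Xu and Yang [2] analyzed distributed sliding mode controllers for the model used here. They weighted the sliding variable by the inverse of the graph matrix and treated the closed loop as a cascade, and we borrow both ideas. The scalar estimate behind fixed-time stability is due to Polyakov [3]. Zuo [4] used fixed-time sliding surfaces for second-order consensus. Fixed-time estimates with inputs are developed in [5], and a small-gain theorem for continuous interconnections is given in [6]. Our two lemmas are elementary instances of the ideas in [3] and [5], and are proved in full.

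Saturation is often handled by a hyperbolic tangent approximation and an auxiliary variable [7]. It is also known that global fixed-time stabilization calls for unbounded control authority [8], [9].

Van et al. [1] combine these tools with an adaptive fuzzy term. Their main result, stated at [1, (56)–(57)], is global practical fixed-time convergence of the saturated closed loop. Three issues arise: (i) the proof identifies the derivative of the position error with the virtual control, which drops two coupling terms; (ii) it treats the graph matrix as a scalar; (iii) the conclusion is incompatible with bounded thrust. **We therefore do not prove the result as printed: Proposition 1 disproves it.** We keep the controllers of [1], with two notational corrections given in Section IV, and obtain the following under the standing assumptions of Section II.

- For the unsaturated controller with a dominating switching gain, Theorem 1 proves the exact fixed-time convergence claimed in [1, Sec. III], with a corrected time bound.
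- For the saturated controller, Theorem 2 proves practical fixed-time convergence of the sliding variable and the adaptive weight from every initial state. It gives a necessary and sufficient condition for the tracking errors to share this property.
- Both proofs rest on one scalar integral and one inner product. They dispense with the composite Lyapunov function, the fuzzy approximation theorem, the inequalities for the weight error, and the practical fixed-time lemma used in [1].
- Theorem 3 verifies the condition of Theorem 2 for bounded initial errors and large actuator limits, under the additional hypotheses listed in the abstract. Its settling time does not depend on the size of the initial errors.

## II. Fixed-Time Estimates, Fuzzy Basis, Graph Theory and Problem Formulation

Throughout, $0<\gamma<1<\iota$, $\|\cdot\|$ is the Euclidean or induced norm, and $z_+=\max\{z,0\}$. The vector $x^{[p]}$ has entries $|x_j|^p\operatorname{sign}(x_j)$. In a switching term, $\operatorname{sign}(0)$ may take any value in $[-1,1]$. Differential relations hold almost everywhere.

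### A. Fixed-time estimates

A signal is *practically fixed-time convergent* on a family of solutions if there are constants $T$ and $\rho$, common to the family, such that its norm is at most $\rho$ for $t\ge T$. For $a,b>0$, put

$$\mathcal T(a,b)=\frac1{a(1-\gamma)}+\frac1{b(\iota-1)}.$$

**Lemma 1.** Let $\rho\ge0$. Let $y$ be real and locally absolutely continuous for $t\ge t_0$, with $\dot y\le-ay^\gamma-by^\iota$ wherever $y>\rho$. Then $y(t)\le\max\{y(t_0),\rho\}$, and $y(t)\le\rho$ for $t\ge t_0+\mathcal T(a,b)$.

*Proof.* The function $(y-\rho)_+$ is nonincreasing, which gives the first claim. If $y(t)>\rho$, then $y>\rho$ on all of $[t_0,t]$, so

$$t-t_0\le\int_{y(t)}^{y(t_0)}\frac{dz}{az^\gamma+bz^\iota}<\int_0^1\frac{dz}{az^\gamma}+\int_1^\infty\frac{dz}{bz^\iota}=\mathcal T(a,b).\qquad\blacksquare$$

### B. Fuzzy basis

The fuzzy basis vector $\Psi$ has nonnegative entries that sum to one. We use only the consequence $\|\Psi\|\le1$.

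### C. Graph theory

The $N$ vehicles communicate over an undirected connected graph with weights $a_{ij}\ge0$ and Laplacian $L$. The matrix $B=\operatorname{diag}(b_i)\ne0$, with $b_i\ge0$, records access to the leader. The quadratic form of $L+B$ is $\sum_{i<j}a_{ij}(x_i-x_j)^2+\sum_i b_ix_i^2$, which is positive definite.

Put $n=6N$ and $H=(L+B)\otimes I_6$. Let $\underline h$ and $\bar h$ be the smallest and largest eigenvalues of $H$, and let $\kappa=(\bar h/\underline h)^{1/2}$.

**Lemma 2.** Let $\phi(x)=kx+px^{[\gamma]}+qx^{[\iota]}$ on $\mathbb R^n$, with $k,p,q>0$, and let $c\ge0$. Suppose that $x$ is locally absolutely continuous and that, for $t\ge t_0$,

$$\dot x=H\big(f-\phi(x)\big),\qquad x^Tf\le c\|x\|.$$

Then $\|x(t)\|\le\kappa\max\{\|x(t_0)\|,c/k\}$, and $\|x(t)\|\le\kappa c/k$ for $t\ge t_0+T_\phi$, where

$$T_\phi=\mathcal T(a,b),\qquad a=p\,\underline h^{(1+\gamma)/2},\qquad b=q\,n^{(1-\iota)/2}\,\underline h^{(1+\iota)/2}.\tag{1}$$

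*Proof.* Let $y=(x^TH^{-1}x)^{1/2}$, so that $\underline h^{1/2}y\le\|x\|\le\bar h^{1/2}y$. The usual comparisons of $\ell^p$ norms give $\sum_j|x_j|^{1+\gamma}\ge\|x\|^{1+\gamma}$ and $\sum_j|x_j|^{1+\iota}\ge n^{(1-\iota)/2}\|x\|^{1+\iota}$. Hence

$$y\dot y=x^Tf-x^T\phi(x)\le\|x\|\big(c-k\|x\|\big)-ay^{1+\gamma}-by^{1+\iota}.\tag{2}$$

The first term on the right is negative when $y>\rho:=c/(k\underline h^{1/2})$. Divide by $y$ and apply Lemma 1. $\blacksquare$

### D. Dynamics of the AUVs and control objective

Vehicle $i$ has pose $\eta_i\in\mathbb R^6$ and body velocity $\upsilon_i\in\mathbb R^6$, with

$$\dot\eta_i=J_i\upsilon_i,\qquad M_i\dot\upsilon_i+C_i(\upsilon_i)\upsilon_i+D_i(\upsilon_i)\upsilon_i=u_i+d_i.\tag{3}$$

As usual, $M_i$ is constant, symmetric and positive definite, $C_i$ is skew-symmetric, $D_i$ is positive semidefinite, and $C_i,D_i$ are continuous. The matrix $J_i$ consists of a rotation block and the Euler-rate block [2]. Stacking the vehicles gives $\ddot\eta=\Phi\upsilon+G(u+d)$, where

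$$G=\operatorname{diag}(J_iM_i^{-1}),\qquad \Phi=\operatorname{diag}\big(\dot J_i-J_iM_i^{-1}(C_i+D_i)\big).$$

**Assumption 1.** There is a constant $\lambda$ with $\|J_iM_i^{-1}d_i\|\le\lambda$ for all $i$.

**Assumption 2.** Along the solutions considered, the pitch angles stay in a fixed compact subset of $(-\pi/2,\pi/2)$.

The first assumption is that of [1]. The second is implicit there, since $G$ is inverted and treated as bounded. It makes $G$ and $G^{-1}$ bounded, and it makes $\Phi\upsilon$ bounded whenever $\dot\eta$ is.

Let $\eta^d$ be the twice continuously differentiable leader trajectory, and let $s_1$ stack the consensus errors

$$\sum_j a_{ij}(\eta_i-\eta_j-\delta_{ij})+b_i(\eta_i-\eta^d-\delta_{id}),$$

where the $\delta_{ij}$ and $\delta_{id}$ are the desired offsets. Since $H$ is invertible, there is a constant vector $\delta$ with

$$s_1=H(\eta-\mathbf 1_N\otimes\eta^d-\delta),\qquad \ddot s_1=H\big(F+G(u+d)\big),\tag{4}$$

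where $F=\Phi\upsilon-\mathbf 1_N\otimes\ddot\eta^d$.

*Control objective:* bring $(s_1,\dot s_1)$ to zero, or to a residual set, in a fixed time.

With positive gains numbered as in [1], define

$$\phi_1(x)=k_1x+k_2x^{[\gamma]}+k_3x^{[\iota]},\qquad \phi_2(x)=k_8x+k_9x^{[\gamma]}+k_{10}x^{[\iota]}.$$

Write $T_1=T_{\phi_1}$ and $T_2=T_{\phi_2}$ for the times (1). The virtual control is $\alpha=-\phi_1(s_1)$.

Both controllers contain $\dot\alpha$, which can be unbounded near the zeros of an entry of $s_1$. A *solution* therefore means a trajectory along which the states and $\alpha$ are locally absolutely continuous. As in [1], we do not prove existence of solutions. Every estimate holds for every solution on its interval of definition.

## III. Fixed-Time Convergence of the Backstepping Sliding Mode Controller

Without saturation, the controller [1, (23), (27), (28)] is

$$s_2=\dot s_1-H\alpha,\qquad u=G^{-1}\big(-F+\dot\alpha-\beta\operatorname{sign}(s_2)-\phi_2(s_2)\big).\tag{5}$$

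Substitution in (4) gives the cascade

$$\dot s_2=H\big(Gd-\beta\operatorname{sign}(s_2)-\phi_2(s_2)\big),\qquad \dot s_1=H\big(H^{-1}s_2-\phi_1(s_1)\big).$$

**Theorem 1.** Let Assumptions 1 and 2 hold and let $\beta\ge\lambda$. Every solution of (3) and (5) has $s_1=\dot s_1=0$ for $t\ge T_1+T_2$. Moreover, $(s_1,\dot s_1)=0$ is Lyapunov stable.

*Proof.* **Step 1.** We have $s_2^T(Gd-\beta\operatorname{sign}(s_2))\le(\lambda-\beta)\|s_2\|_1\le0$. Lemma 2 with $c=0$ gives $s_2=0$ for $t\ge T_2$.

**Step 2.** From time $T_2$ on, Lemma 2 applies to $s_1$ with $c=0$. Hence $s_1=0$, and so $\dot s_1=0$, for $t\ge T_1+T_2$.

**Step 3.** The first bound of Lemma 2 gives, for all $t\ge0$,

$$\|s_2(t)\|\le\kappa\|s_2(0)\|,\qquad \|s_1(t)\|\le\kappa\max\Big\{\|s_1(0)\|,\frac{\kappa\|s_2(0)\|}{\underline h k_1}\Big\}.$$

Stability follows because $(s_1,\dot s_1)\mapsto(s_1,s_2)$ is a homeomorphism fixing the origin. $\blacksquare$

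## IV. Convergence of the Adaptive Fuzzy Controller with Input Saturation

Now each entry of $u$ is the corresponding command $\tau_j$ clipped to $[-U_j,U_j]$. Let $g(\tau)$ have entries $U_j\tanh(\tau_j/U_j)$. With $w_1,w_2>0$, the controller [1, (37), (38), (45), (46)] is

$$
\begin{aligned}
\dot\mu&=-\mu+G\big(g(\tau)-\tau\big),\\
s_2&=\dot s_1-H(\alpha+\mu),\\
\tau&=G^{-1}\big(-F-\mu+\dot\alpha-\tfrac12\hat\theta\|\Psi\|^2s_2-\beta\operatorname{sign}(s_2)-\phi_2(s_2)\big),\\
\dot{\hat\theta}&=\tfrac12\|\Psi\|^2s_2^THs_2-w_1\hat\theta^{[\gamma]}-w_2\hat\theta^{[\iota]}.
\end{aligned}\tag{6}
$$

In the last two lines, [1] prints $s_2^2$ and $(L+B)s_2^2$. We read these as the vector $s_2$ and the scalar $s_2^THs_2$, as the dimensions and the cancellation intended in [1, (44)] require.

Put $\omega=G(u-g(\tau)+d)$. Substitution in (4) again gives a cascade:

$$\dot s_2=H\big(\omega-\beta\operatorname{sign}(s_2)-\tfrac12\hat\theta\|\Psi\|^2s_2-\phi_2(s_2)\big),\tag{7}$$

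$$\dot s_1=H\big(H^{-1}s_2+\mu-\phi_1(s_1)\big).\tag{8}$$

Once $\hat\theta\ge0$, the fuzzy term in (7) only adds damping. It can then be discarded, and no estimate of the weight error is needed.

Since $u$ and $g(\tau)$ are bounded, Assumptions 1 and 2 give a constant $\bar\omega$, independent of the initial state, with $\|\omega\|_\infty\le\bar\omega$. Define

$$\rho_2=\frac{\kappa\sqrt n\,(\bar\omega-\beta)_+}{k_8},\qquad \rho_\theta=\Big(\frac{\bar h\rho_2^2}{w_1}\Big)^{1/\gamma},\qquad T_\theta=\mathcal T(w_1/2,w_2),$$

and let $T_*=T_\theta+T_2$. If $\hat\theta(0)\ge0$, one may take $T_*=T_2$.

**Theorem 2.** Let Assumptions 1 and 2 hold and let $\beta\ge0$. Every solution of (3) and (6), from any initial state, has the following properties.

(a) $\|s_2\|\le\rho_2$ for $t\ge T_*$, and $0\le\hat\theta\le\rho_\theta$ for $t\ge T_*+T_\theta$.

(b) If $\|\mu\|\le\bar\mu$ for $t\ge t_0$, where $t_0\ge T_*$, then for $t\ge t_0+T_1$,

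$$\|s_1\|\le\rho_1:=\frac{\kappa}{k_1}\Big(\frac{\rho_2}{\underline h}+\bar\mu\Big),\qquad \|\dot s_1\|\le\rho_2+\bar h\Big(\bar\mu+\max_{\|x\|\le\rho_1}\|\phi_1(x)\|\Big).$$

(c) $\|\mu\|\le\|\phi_1(s_1)\|+(\|\dot s_1\|+\rho_2)/\underline h$ for $t\ge T_*$.

Consequently, on any family of solutions, $(s_1,\dot s_1)$ is practically fixed-time convergent if and only if $\mu$ is.

*Proof.* **Step 1.** Where $y=-\hat\theta$ is positive, (6) gives $\dot y\le-w_1y^\gamma-w_2y^\iota$. By Lemma 1, $\hat\theta\ge0$ for $t\ge T_\theta$, and for all $t$ if $\hat\theta(0)\ge0$. From then on,

$$s_2^T\big(\omega-\beta\operatorname{sign}(s_2)-\tfrac12\hat\theta\|\Psi\|^2s_2\big)\le(\bar\omega-\beta)\|s_2\|_1\le\sqrt n\,(\bar\omega-\beta)_+\|s_2\|.$$

Lemma 2 applied to (7) gives $\|s_2\|\le\rho_2$ for $t\ge T_*$.

**Step 2.** For $t\ge T_*$, the forcing term of the adaptive law is at most $\frac12\bar h\rho_2^2=\frac12w_1\rho_\theta^\gamma$. Thus $\dot{\hat\theta}\le-\frac12w_1\hat\theta^\gamma-w_2\hat\theta^\iota$ wherever $\hat\theta>\rho_\theta$. Lemma 1 completes (a).

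**Step 3.** Lemma 2 applied to (8), with $c=\rho_2/\underline h+\bar\mu$, bounds $s_1$. Equation (8) then bounds $\dot s_1$, which proves (b). Solving (8) for $\mu$ proves (c). $\blacksquare$

**Remark 1.** The gain condition of [1] is $\beta>\bar\epsilon$, where $\omega=W^{*T}\Psi+\epsilon$ and $\|\epsilon\|\le\bar\epsilon$. Taking $\bar\omega=\|W^*\|+\bar\epsilon$ then gives $\rho_2\le\kappa\sqrt n\|W^*\|/k_8$. For the ideal parameter $\theta\ge0$ of [1], part (a) gives $|\theta-\hat\theta|\le\max\{\theta,\rho_\theta\}$. The further assertion in [1] that $\theta-\hat\theta$ tends to zero fails in general: if $\beta\ge\bar\omega$, then $\hat\theta=0$ after a fixed time, whatever the value of $\theta$.

**Remark 2.** The chattering-reducing variant [1, (58)] replaces $\operatorname{sign}(s_2)$ by $s_2/(\|s_2\|+\epsilon_1)$. This vector has a nonnegative inner product with $s_2$. Theorem 2 therefore holds for that variant with $\bar\omega$ in place of $(\bar\omega-\beta)_+$.

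## V. Results and Discussion

### A. The global assertion is false

The obstruction noted in [8], [9] takes the following form for AUVs.

**Proposition 1.** Fix finite limits $U_j$ and let Assumption 1 hold. For every $T,\rho>0$, there is an initial state from which every motion of (3) on $[0,T]$ that respects these limits has $\|s_1(T)\|>\rho$, whatever the controller.

*Proof.* The entries of $J_1^{-1}$ are polynomials in sines and cosines, so Assumption 1 bounds $d_1$. Let $P$ bound the norm of the total input and disturbance on vehicle 1, and let $m$ be the smallest eigenvalue of $M_1$. Start this vehicle at rest, at distance $R$ from its assigned position.

For $z=(\upsilon_1^TM_1\upsilon_1)^{1/2}$, equation (3) gives $z\dot z\le P\|\upsilon_1\|\le Pz/\sqrt m$. Hence $\|\upsilon_1(t)\|\le Pt/m$. Rotations preserve length, so the vehicle travels at most $PT^2/(2m)$ by time $T$. By (4),

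$$\|s_1(T)\|\ge\underline h\Big(R-\frac{PT^2}{2m}-\|\eta^d(T)-\eta^d(0)\|\Big),$$

which exceeds $\rho$ for large $R$. $\blacksquare$

The condition on $\mu$ in Theorem 2 therefore cannot be removed.

### B. A fixed settling time for sufficiently large actuators

By Proposition 1, a fixed deadline requires actuator limits that grow with the initial error. The next theorem shows that enlarging them suffices, with no change of gains.

**Theorem 3.** Let Assumptions 1 and 2 hold, let $\gamma>1/2$ and $\beta\ge\lambda$, and let $\dot\eta^d$ and $\ddot\eta^d$ be bounded. For every $R>0$, there is a constant $K_R$, independent of the limits $U_j$, with the following property. If $U:=\min_jU_j>K_R$, then every solution of (3) and (6) with

$$\|s_1(0)\|\le R,\qquad\|\dot s_1(0)\|\le R,\qquad 0\le\hat\theta(0)\le R,\qquad\mu(0)=0$$

satisfies $\|\mu\|\le K_R/U$ at all times, and

$$\|s_1(t)\|\le K_R/U,\qquad\|\dot s_1(t)\|\le K_R/U^\gamma\qquad\text{for }t\ge T_1+T_2.$$

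The proof is in Appendix A. It does not assume that saturation is inactive, since $\dot\alpha$ may be unbounded.

### C. The settling time

The time in Theorem 1 differs from [1, (32)] because that bound is incorrect. Take $N=1$, $L+B=h$, $d=0$, $k_1=k_2=k_3=1$ and $k_9=k_{10}=1/h$. The printed bound is then independent of $h$. On $s_2=0$, however, the motion is $\dot s_1=-h\phi_1(s_1)$, whose settling time from a given nonzero $s_1(0)$ is proportional to $1/h$.

The four-vehicle example of [1] has $\underline h=2-2\cos(\pi/9)$, $\gamma=5/7$, $\iota=7/5$, power gains $0.4$ and linear gains $5$. Formula (1) gives $T_1=T_2\approx203$ s. When $c=0$, the linear term in (2) can be kept in the integral of Lemma 1. With $\ell=k\underline h$, this replaces $T_\phi$ by

$$\frac{\ln(1+\ell/a)}{\ell(1-\gamma)}+\frac{\ln(1+\ell/b)}{\ell(\iota-1)},$$

and lowers the total in Theorem 1 to about $57$ s for these gains. We do not claim that the actuator limit simulated in [1] meets the threshold of Theorem 3.

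## VI. Conclusion

The closed loops of [1] are cascades whose two stages obey the same elementary estimate, and the fuzzy term acts as additional damping. Under Assumptions 1 and 2, this gives exact fixed-time convergence along every solution of the unsaturated loop with $\beta\ge\lambda$. With saturation, global practical fixed-time convergence holds for the sliding variable and the adaptive weight, but no controller achieves it for the formation error. Under the hypotheses of Theorem 3, it is recovered on bounded sets by enlarging the actuators. Existence of solutions, and the case $\gamma\le1/2$ of Theorem 3, are not treated here.

## Appendix A: Proof of Theorem 3

The main point is that $\dot\alpha$ is square integrable on unit intervals, uniformly in the actuator limits. Related integrability results for roots of functions appear in [10]. Here one integration by parts suffices.

Below, $K$ denotes constants that may depend on $R$, the model, the gains and the assumed bounds, but not on time or on the $U_j$.

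Put $r=\|G\|\,\|\tau-g(\tau)\|$. Each entry of $u$ lies between the corresponding entries of $g(\tau)$ and $\tau$. Also $0\le z-\tanh z\le z^2$ for $z\ge0$, since the derivative is $\tanh^2z\le z$. Therefore

$$\|\dot\mu+\mu\|\le r,\qquad\|G(u-g(\tau))\|\le r,\qquad r\le K\|\tau\|^2/U.\tag{9}$$

The command $\tau$ is locally integrable because $\dot\alpha$ is, and $r\le K\|\tau\|$. Hence

$$E(t)=\sup_{0\le t'\le t}\int_{(t'-1)_+}^{t'}r$$

is continuous and nondecreasing, with $E(0)=0$.

**Step 1: $E$ controls $\mu$ and $s_2$.** Variation of constants gives

$$\|\mu(t)\|\le E(t)\sum_{j\ge0}e^{-j}\le2E(t).\tag{10}$$

We have $\hat\theta\ge0$ by Step 1 of Theorem 2, and $\beta\ge\lambda$. By (7) and (9), inequality (2) holds for $x=s_2$ with $r(t)$ in place of $c$. Thus $y=(s_2^TH^{-1}s_2)^{1/2}$ satisfies

$$\dot y\le-ay^\gamma-by^\iota+\bar h^{1/2}r\qquad\text{wherever }y>0.$$

For any $t_0\ge 0$, the function $z=y-\bar h^{1/2}\int_{t_0}^tr$ is at most $y$ for $t\ge t_0$. It therefore satisfies Lemma 1 with $\rho=0$. Choosing $t_0=(t-T_2)_+$ gives

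$$\|s_2(t)\|\le\bar h\lceil T_2\rceil E(t)+\begin{cases}\kappa\|s_2(0)\|,&t<T_2,\\0,&t\ge T_2.\end{cases}\tag{11}$$

**Step 2: if $E(t_1)\le1$, then $E(t_1)\le K_0/U$.** On $[0,t_1]$, (10) and (11) bound $\mu$ and $s_2$ by $K$. Lemma 2 and (8) then bound $s_1$ and $\dot s_1$, and hence $\dot\eta$ and $F$. Lemma 1 bounds $\hat\theta$, as in Step 2 of Theorem 2. Since $\|u\|\le\|\tau\|$, equations (6) and (4) give

$$\|\tau\|\le K(1+\|\dot\alpha\|),\qquad\|\ddot s_1\|\le K(1+\|\tau\|).\tag{12}$$

Let $\mathcal I\subset[0,t_1]$ be a closed interval of length at most one, and let $x$ be the $j$th entry of $s_1$. On the zero set of $x$ we have $\alpha_j=0$, so $\dot\alpha_j=0$ almost everywhere on that set. Elsewhere, $\dot\alpha_j^2\le K(1+|x|^{2\gamma-2}\dot x^2)$ and

$$(2\gamma-1)|x|^{2\gamma-2}\dot x^2=\frac d{dt}\big(x^{[2\gamma-1]}\dot x\big)-x^{[2\gamma-1]}\ddot x.$$

Integrate this identity over each component of $\{t\in\mathcal I:x(t)\ne0\}$, exhausting the component by compact intervals. Because $2\gamma-1>0$, the boundary terms vanish at zeros of $x$. At most two boundary terms remain, at the ends of $\mathcal I$, and they are bounded by $K$. Summing over components and entries, and using (12), we obtain

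$$\int_{\mathcal I}\|\tau\|^2\le K+K\int_{\mathcal I}\|\tau\|<\infty.$$

Since $K\|\tau\|\le\frac12\|\tau\|^2+\frac12K^2$, the left side is bounded by a constant of the same kind. By (9), $E(t_1)\le K_0/U$, with $K_0$ independent of $t_1$ and of the $U_j$.

**Step 3: conclusion.** Let $U>\max\{K_0,1\}$. By Step 2, the continuous function $E$ never takes the value $1$, so $E\le K_0/U$ throughout. Then (10) gives $\|\mu\|\le K/U$, and (11) gives $\|s_2\|\le K/U$ for $t\ge T_2$.

Lemma 2, applied to (8) from time $T_2$, gives $\|s_1\|\le K/U$ for $t\ge T_1+T_2$. Equation (8) then gives $\|\dot s_1\|\le K/U^\gamma$ for the same times. Take $K_R$ larger than $1$ and all these constants. $\blacksquare$
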